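# The Joint Range of Coherent and Incoherent Quantum Channel Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde related the success probabilities of coherent channel discrimination, incoherent discrimination with uncomputing, and conventional discrimination by a chain of inequalities. This paper determines exactly which triples of success probabilities occur, for any number of equiprobable, finite-dimensional channels. For two channels, the coherent advantage over random guessing is at least half of the advantage with uncomputing, and the optimal bound is a curve attained by qutrit measurements. I also show, for two channels, that no linear bound of this kind holds for a prover whose reference system has fixed dimension, and I determine the worst-case dependence on that dimension up to constant factors. Finally, I find the optimal curve for two channels with classical input, which is strictly higher except at its endpoints.

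## I. Introduction

The usual way of quantifying the distinguishability of two quantum channels is through a guessing game. A verifier applies one of the channels to a system supplied by a prover, and the prover tries to name the channel. The optimal success probability $p^{\mathrm{inc}}$ is determined by the diamond distance [1], [2].

Wilde [3] introduced two harder games, in which the prover must return the output so that the verifier can uncompute the channel. In the first, the choice of channel is still classical, and the success probability is $p^{\mathrm{unc}}$ (written $p_s^{\mathrm{inc,unc}}$ in [3]). In the second, the choice is made in superposition and the players must end with a Bell state. Its success probability is $p^{\mathrm{coh}}$. Wilde proved that
$$
p^{\mathrm{coh}}\le p^{\mathrm{unc}}\le p^{\mathrm{inc}}\le\sqrt{p^{\mathrm{coh}}}. \tag{1}
$$
The first gap in (1) is the cost of keeping the superposition, and the second is the cost of returning the output intact. Since $p^{\mathrm{coh}}\ge1/2$, the last inequality gives no information about either cost when $p^{\mathrm{inc}}\le1/\sqrt2$. As far as I know, (1) is the strongest relation among the three games in the literature.

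The present paper determines how far (1) can be improved. Theorem 1 gives the exact set of triples $(p^{\mathrm{coh}},p^{\mathrm{unc}},p^{\mathrm{inc}})$ for each number of equiprobable, finite-dimensional channels. Theorems 2 and 3 concern two channels. They show that the new lower bound on $p^{\mathrm{coh}}$ can require a large entangled reference system, and that channels attaining it need a quantum input, except at the endpoints.

Several earlier works are related. For channels that merely prepare states, $\sqrt{p^{\mathrm{coh}}}$ is the Holevo–Curlander quantity studied by Tyson [4], and for commuting states it is equivalent to the perimeter divergence [5]. The simpler of the two lower bounds in Theorem 1 is a channel version of a known Fano-type inequality of order two [6]. Joint ranges of pairs of classical $f$-divergences were characterized in [7], but that theory does not cover quantum inputs. The reference dimension needed in the conventional game was studied in [8].

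## II. Three Guessing Games

All systems are finite-dimensional. Fix $m\ge2$, set $n:=m-1$, and let $\mathcal N^0,\dots,\mathcal N^{n}$ be channels from $A$ to $B$, with isometric extensions $U^i$.

The prover prepares a pure state $|\psi\rangle_{RA}$ and keeps the reference system $R$. On receiving $B$, he applies an isometry $\sum_i|i\rangle_F\otimes P^i$, where $F$ holds his guess and
$$
P^i:RB\to RE'B,\qquad \sum_iP^{i\dagger}P^i=I .
$$
He returns $B$ and $F$. The verifier reverses the channel and checks that its ancilla is back in the initial state. For channel $i$, the branch in which the guess is right and the check is passed is
$$
|\chi_i\rangle:=U^{i\dagger}P^iU^i|\psi\rangle=\mathcal N^{i\dagger}(P^i)|\psi\rangle .
$$
The success probabilities are the following suprema over strategies:
$$
p^{\mathrm{coh}}=\sup\Big\|\frac1m\sum_i\chi_i\Big\|^2,\qquad
p^{\mathrm{unc}}=\sup\frac1m\sum_i\|\chi_i\|^2,\qquad
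p^{\mathrm{inc}}=\sup\frac1m\sum_i\|P^iU^i\psi\|^2 .
$$
For $m=2$, these are the expressions derived in [3]. For larger $m$, the Bell state is replaced by a maximally entangled state of Schmidt rank $m$.

It is convenient to work with the *advantages*
$$
c:=mp^{\mathrm{coh}}-1,\qquad u:=mp^{\mathrm{unc}}-1,\qquad \delta:=mp^{\mathrm{inc}}-1 .
$$
For two channels, $\delta=\frac12\|\mathcal N^0-\mathcal N^1\|_\diamond$. Let $c_r,u_r,\delta_r$ denote the advantages when $|R|\le r$, with $E'$ unrestricted. Random guessing, convexity of the squared norm, and $\|U^{i\dagger}\|_\infty=1$ give
$$
0\le c\le u\le\delta\le n, \tag{2}
$$
and the same holds with the subscript $r$.

## III. Example

The following example shows that uncomputing can be free while coherence is costly. Fix $\theta\in(0,1]$. For $i,k\in\{0,1\}$, let $p_i(k)=(1+\theta)/2$ if $k=i$ and $p_i(k)=(1-\theta)/2$ otherwise. Let $A$ be a qutrit with basis $|*\rangle,|0\rangle,|1\rangle$. Take $\mathcal N^i$ to be the four-outcome measurement whose rank-one effects are given by the vectors
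$$
\tfrac1{\sqrt2}\big(|k\rangle\pm\sqrt{p_i(k)}\,|*\rangle\big).
$$

Suppose that the prover sends $|*\rangle$. He receives a biased bit $k$ and a uniformly random sign. He guesses $k$, multiplies the state by the sign, and returns the output. That is,
$$
P^k=|k,+\rangle\langle k,+|-|k,-\rangle\langle k,-| . \tag{3}
$$
Then $\mathcal N^{i\dagger}(P^k)|*\rangle=\sqrt{p_i(k)}\,|k\rangle$, so the ancilla check never fails. However, uncomputing leaves a copy of the guess in $A$. This destroys the superposition, and the strategy does no better than random guessing in the coherent game.

For small $\theta$, no other strategy recovers much more than half of the advantage. Appendix C shows that
$$
u=\delta=\theta,\qquad \theta/2\le c\le\theta/2+\theta^2 . \tag{4}
$$
The extremal channels in Theorems 1 and 2 are variations on this example.

## IV. Results

The proofs are collected in the appendices.

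### A. Expressions as divergence radii

Let $J^i$ be the unnormalized Choi operator of $\mathcal N^i$, acting on $AB$. Call $M$ a *center* if it is the Choi operator of a channel and its support contains the support of every $J^i$. With inverses taken on the support, set
$$
K_i(M):=\operatorname{Tr}_B[J^iM^{-1}J^i].
$$

**Proposition 1.** *For any $m$ channels,*
$$
1+c=\inf_M\Big\|\frac1m\sum_iK_i(M)\Big\|_\infty,\qquad
1+u=\inf_M\max_i\|K_i(M)\|_\infty . \tag{5}
$$
*The infima are over centers, and invertible centers suffice.*

The quantity $\log\|K_i(M)\|_\infty$ is the geometric Rényi channel divergence of order two [9]. Thus $\log(1+u)$ is a radius for this divergence, just as $\log(1+\delta)$ is a radius for the max-relative entropy (see [10]). A geometric Rényi radius with the arguments reversed appears in channel exclusion [11]. Proposition 1 serves here as a tool, and its proof follows the standard fidelity duality for completely bounded norms [12].

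### B. The joint range

For $0\le u\le n$, define
$$
f_m(u):=\begin{cases}
u/m, & u\le 1-2/m,\\[1mm]
\displaystyle\min_{0<z<1}\frac{\big(\sqrt{1+u}-z-\frac u{2z}\big)^2+\frac{u^2}{4nz^2}}{1-z^2}, & 1-2/m<u<1,\\[3mm]
u^2/n, & u\ge1 .
\end{cases} \tag{6}
$$

**Theorem 1.** *A triple $(c,u,\delta)\in[0,n]^3$ is the triple of advantages of some $m$ equiprobable channels if and only if*
$$
\max\{f_m(u),\ \delta^2/n\}\le c\le u\le\delta . \tag{7}
$$
*Input dimension $m+3$ and output dimension $2m$ suffice for every such triple. The boundary triples $(f_m(u),u,u)$ are attained by measurements with $2m$ outcomes on a system of dimension $m+1$.*

For two channels,
$$
\max\{u/2,\ u^2\}\le f_2(u)\le u(1+u^2)/2 , \tag{8}
$$
so that $p^{\mathrm{coh}}-\frac12\ge\frac12\big(p^{\mathrm{unc}}-\frac12\big)$, with an optimal constant. When $p^{\mathrm{unc}}=3/4$, for instance, (1) gives $p^{\mathrm{coh}}\ge0.5625$, whereas the true minimum is about $0.650$.

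The first two inequalities in (1) can hold with equality simultaneously, at every value. The optimal replacement for the third is
$$
p^{\mathrm{coh}}\ge(p^{\mathrm{inc}})^2+\frac{(1-p^{\mathrm{inc}})^2}{m-1}.
$$
Hence Wilde's square-root bound is tight only for perfectly distinguishable channels, but it is the best bound that is independent of $m$.

### C. Dimension of the reference system

The strategy in Section III uses no reference system. One can ask whether such a strategy always gives rise to a coherent one with comparable advantage and little entanglement. It does not.

**Theorem 2.** *Let $m=2$.*

1. *For every pair of channels, every $r\ge1$, and every integer $1\le h\le|A|$,*
$$
c_r\ge\delta_r^2,\qquad c_{r+h}\ge\frac{u_r}{16}\sqrt{\frac h{|A|}} .
$$
2. *For every $\theta\in(0,1]$ and $D\ge1$, there is a pair of channels with $|A|=|B|=2D+1$ such that $u_1=\delta=\theta$ and, for all $r$,*
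$$
c_r\le\theta^2+2\theta\sqrt{r/D}.
$$
3. *For each fixed $r$, the closure of the set of triples $(c_r,u_r,\delta_r)$, over pairs of channels of all dimensions, is*
$$
\{(c,u,\delta)\in[0,1]^3:\ \delta^2\le c\le u\le\delta\}.
$$

For the channels in the second statement, both incoherent games are played optimally without a reference system, and Theorem 1 guarantees that $c\ge\theta/2$. Yet if $\theta\le1/8$, even a coherent advantage of $\theta/4$ requires $r\ge D/256$.

The first two statements match in the following sense. For odd $|A|$ and $2\le r\le|A|$, the smallest $c_r$ among pairs with $u_1=\theta$ equals $\theta^2+\theta\sqrt{r/|A|}$ up to universal constant factors.

### D. Channels with classical input

Two channels have *classical input* if they measure the input in a common basis and then prepare a quantum state that depends on the outcome. Define
$$
g(u):=\frac{2u}{1-u+\sqrt{2+2u^2}} .
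$$

**Theorem 3.** *For two channels with classical input, the range of $(c,u)$ is the set of points in $[0,1]^2$ with $g(u)\le c\le u$. Moreover, $g(u)>f_2(u)$ for $0<u<1$.*

For these channels, the optimal constant in the linear bound is therefore $2(\sqrt2-1)\approx0.83$ instead of $1/2$. The extremal channels of Theorem 1 can have classical output, but for $m=2$ and $0<u<1$ they cannot have classical input.

## V. Conclusion

I have determined every dimension-independent relation among the three success probabilities of [3], for each number of equiprobable channels. For two channels, I have also shown how these relations change when the reference system is bounded, and found the range of $(c,u)$ for classical inputs. It remains open to find the joint range for unequal priors, and the range of the full triple for classical inputs.

## Appendix A: Proof of Proposition 1

Identity operators on $B$ are left implicit. For operators $V,W$ from $AB$ into a common space, write
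$$
\langle V,W\rangle_J:=\operatorname{Tr}[WJV^\dagger],\qquad \|W\|_J^2:=\langle W,W\rangle_J .
$$
Let $|\Gamma\rangle=\sum_j|j\rangle|j\rangle$ and write $|\psi\rangle=(X\otimes I)|\Gamma\rangle$. Then $\sigma:=X^\dagger X$ is a state of rank at most $|R|$. Set $W_i:=P^iX$. For any vector $|\phi\rangle=(Y\otimes I)|\Gamma\rangle$,
$$
\sum_iW_i^\dagger W_i=\sigma,\qquad
\|P^iU^i\psi\|^2=\|W_i\|_{J^i}^2,\qquad
\langle\phi|\chi_i\rangle=\langle Y,W_i\rangle_{J^i}.
$$
For the Choi operator $J$ of any channel, we have
$$
\sum_i\|W_i\|_J^2=1,\qquad \|Y\|_J^2=\operatorname{Tr}[Y^\dagger Y], \tag{9}
$$
where the last trace is over $A$.

It follows that $\sqrt{1+u_r}$ is the supremum of $|\sum_i\langle Y_i,W_i\rangle_{J^i}|$, where the operators $\rho_i:=Y_i^\dagger Y_i$ on $A$ have total trace one. Requiring all $Y_i$ to be equal gives $\sqrt{1+c_r}$.

This sum is the trace of the product of the column isometry $(P^i)_i$ with the row $(XJ^iY_i^\dagger)_i$. Its maximum over isometries is the trace norm of the row. Hence
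$$
\sqrt{1+u_r}=\max_{\operatorname{rank}\sigma\le r,\ \{\rho_i\}}\big\|\sqrt\sigma\sqrt G\big\|_1,\qquad G:=\sum_iJ^i\rho_iJ^i, \tag{10}
$$
and the same holds for $c_r$ with equal $\rho_i$. At a maximizer we can take $Y_i=\sqrt{\rho_i}$ and $W_i:AB\to AB$. Dropping the rank constraint gives $u$ and $c$.

Let $\kappa(M)$ denote the objective function in (5) for the game under consideration. Recall from [12] that
$$
\big\|\sqrt\sigma\sqrt G\big\|_1=\inf_{Z>0}\tfrac12\big(\operatorname{Tr}[Z\sigma]+\operatorname{Tr}[Z^{-1}G]\big).
$$
The expression on the right is convex in $Z$ and linear in $(\sigma,\{\rho_i\})$, which ranges over a compact convex set. By Sion's minimax theorem, the unrestricted maximum in (10) equals
$$
\inf_{Z>0}\tfrac12\big(\|\operatorname{Tr}_BZ\|_\infty+\kappa(Z)\big)\ \ge\ \inf_{Z>0}\sqrt{\kappa(Z')},\qquad Z':=\frac{Z}{\|\operatorname{Tr}_BZ\|_\infty}.
$$
The operator $M=Z'+(I-\operatorname{Tr}_BZ')\otimes I/|B|$ is an invertible center. Since $M\ge Z'$, we have $\kappa(M)\le\kappa(Z')$. This proves "$\ge$" in (5).

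For the converse, let $\Pi$ be a projection on $A$ with $\Pi\sigma=\sigma$, so that $W_i=W_i\Pi$. Let $M\ge0$ be any operator whose support contains the range of every $\Pi J^i$. The Cauchy–Schwarz inequality, applied to $W_iM^{1/2}$ and $M^{-1/2}\Pi J^iY_i^\dagger$, gives
$$
\Big|\sum_i\langle Y_i,W_i\rangle_{J^i}\Big|^2\le\operatorname{Tr}[\sigma M]\sum_i\operatorname{Tr}[\rho_iJ^i\Pi M^{-1}\Pi J^i]. \tag{11}
$$
Taking $\Pi=I$ and $M$ a center completes the proof. ∎

Three further observations are used below.

*Domination.* If $J^i\le\lambda M$ for all $i$ and some center $M$, then $1+\delta\le\lambda$ by (9).

*Direct sums.* Given two families with the same output system, their direct sum has Choi operators $J'^i\oplus J''^i$ and input $A'\oplus A''$. A strategy for a summand is a strategy for the sum, and a direct sum of centers is a center. By (5), each of $c$ and $u$ for the sum is the maximum over the summands. The same holds for $\delta$ whenever its values on the summands are certified by domination.

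*Restriction.* If $\Pi$ is a projection on $A$ of rank at most $r$, then the operators $\Pi J^i\Pi$ are Choi operators of channels on the range of $\Pi$. By (10), their coherent advantage is at most $c_r$.

## Appendix B: A Two-Variable Minimization

Fix $0<u\le n$, and set $x:=\sqrt{1+u}$ and $\beta:=1-u/n$. For real $s,y$ and $|z|<1$, define
$$
a=\begin{bmatrix}1&x\\x&1+s\end{bmatrix},\qquad
b=\begin{bmatrix}1&y\\y&1-s/n\end{bmatrix},\qquad
\mu_z=\begin{bmatrix}1&z\\z&1\end{bmatrix}. \tag{12}
$$
Denote the diagonal entries of $\frac1m(a\mu_z^{-1}a+n\,b\mu_z^{-1}b)$ by $1+F_1$ and $1+F_2$. With $t:=\frac nm(x-y)$ and $e:=x-z-t$, expanding gives
$$
nF_1=\frac{ne^2+t^2}{1-z^2},\qquad nF_2=nF_1+\frac{s(s-2zt)}{1-z^2}. \tag{13}
$$
The positive part of $s(s-2zt)$ is nondecreasing for $s\ge0$. Therefore $\max\{F_1,F_2\}$ is nondecreasing in $s\ge0$.

For the rest of this appendix, set $s=u$. Completing squares gives
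$$
F_1=\frac um+\frac{(1-xz)^2+n(y-z)^2}{m(1-z^2)},\qquad
F_2=\frac{u^2}n+\frac{x^2(1-xz)^2+n(y-\beta z)^2}{m(1-z^2)}. \tag{14}
$$

**Proposition 2.** *The minimum of $\max\{F_1,F_2\}$ over $y\in\mathbb R$ and $|z|<1$ equals $f_m(u)$. It is attained at a point where*
$$
y^2\le\beta,\qquad (x-y)^2\le mu^2/n . \tag{15}
$$

**Proof.** The second condition in (15) says that $t^2\le nu^2/m$, which holds if $t^2\le u^2/2$.

The unique minimizer of $F_1$ is $y=z=1/x$. There $2zt=2nu/(m(1+u))$, so $F_2\le F_1$ exactly when $u\le1-2/m$. In this range the minimum is $u/m$. Also $1+u\le2n/m\le n$, which gives $y^2\le\beta$, and $x-y=u/x\le u$.

The unique minimizer of $F_2$ is $z=1/x$, $y=\beta/x$. There
$$
t=u/x,\qquad e=0,\qquad nF_1=u,\qquad nF_2=u^2 . \tag{16}
$$
Thus $F_1\le F_2$ exactly when $u\ge1$. In this range the minimum is $u^2/n$, and we have $y^2\le\beta$ and $t^2\le u^2/2$.

Now suppose that $1-2/m<u<1$. Both functions in (14) are convex, because the square of an affine function divided by a positive concave function is convex. A minimizer of their maximum exists, since $F_1\to\infty$ as $|z|\to1$ or $|y|\to\infty$.

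If one function were strictly larger at that point, the point would minimize that function locally, and hence globally. The two preceding cases exclude this. So $F_1=F_2$, which means that $2zt=u$. Substituting $t=u/(2z)$ into (13) gives the objective in (6). Replacing a negative $z$ by $-z$ strictly decreases it. Therefore the minimum is $f_m(u)$, and $z,t>0$ at the minimizer.

It remains to check (15). By convexity, this point also minimizes $L=(1-\lambda)F_1+\lambda F_2$ for some $\lambda\in[0,1]$. Put $\ell:=\lambda u$ and $C:=nf_m(u)$. Differentiating
$$
nL=\frac{ne^2+t^2+\ell(u-2zt)}{1-z^2}
$$
with respect to $t$ and $z$ gives $ne=t-\ell z$ and $ne=Cz-\ell t$. Hence
$$
t=z\,\frac{C+\ell}{1+\ell},\qquad ne=z\,\frac{C-\ell^2}{1+\ell}.
$$
Evaluating $L$ at the point (16) shows that $C\le(1-\lambda)u+\lambda u^2$, that is, $C+\ell\le u(1+\ell)$. So $t\le zu$, and $t^2\le ztu=u^2/2$.

By (14), $C\ge u^2\ge\ell^2$, so $e\ge0$. Using $y=x-mt/n$ and $u=2zt$, we find that
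$$
\beta-y^2=\frac{mt}n\Big(2e+\frac{n-1}n\,t\Big)\ge0 . \qquad ∎
$$

The lower bound in (8) follows from (14). The upper bound follows by taking $z=1/x$ in (6).

## Appendix C: Proof of Theorem 1

### Necessity

In view of (2), only the two lower bounds on $c$ need proof. Let $M$ be an invertible center and $\kappa:=\|\frac1m\sum_iK_i(M)\|_\infty$. Suppose that $\sum_kT_k^\dagger T_k=\tau\otimes I_B$ for a state $\tau$. For arbitrary operators $Z_{ik}$, expanding $\|Z_{ik}M^{1/2}-T_kJ^iM^{-1/2}\|_2^2\ge0$ and summing gives
$$
\frac1m\sum_{i,k}\Big(2\operatorname{Re}\langle Z_{ik},T_k\rangle_{J^i}-\|Z_{ik}\|_M^2\Big)\le\kappa . \tag{17}
$$

Take any strategy, and define $s$ by $\sum_k\|W_k\|^2_{J^k}=1+s$. By (9),
$$
\sum_{i\ne k}\|W_k\|^2_{J^i}=n(1-s/n).
$$
In (17), choose $T_k=W_k$, $Z_{kk}=(1+s)W_k$, and $Z_{ik}=(1-s/n)W_k$ for $i\ne k$. The result is $1+s^2/n\le\kappa$. Optimizing over strategies and centers gives $c\ge\delta^2/n$.

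For the other bound, assume that $u>0$, and take a maximizer with $\sum_k\langle Y_k,W_k\rangle_{J^k}=x=\sqrt{1+u}$. Let $\mathcal G_k(J)$ be the real part of the Gram matrix of $(Y_k,W_k)$ for the form $\langle\cdot,\cdot\rangle_J$. By (9), the matrices
$$
a=\sum_k\mathcal G_k(J^k),\qquad b=\frac1n\sum_{i\ne k}\mathcal G_k(J^i),\qquad \mu_z=\sum_k\mathcal G_k(M)
$$
have the form (12) for some $s,y,z$. They are positive semi-definite, so
$$
s\ge u,\qquad y^2\le1-s/n,\qquad |z|\le1 . \tag{18}
$$

For $v,w\in\mathbb R^2$, choose $Z_{kk}=v_1Y_k+v_2W_k$, and $Z_{ik}=w_1Y_k+w_2W_k$ for $i\neq k$. Applying (17) with $T_k=Y_k$ and then with $T_k=W_k$ gives
$$
\frac1m\big(2(av)_j-v^T\mu_zv\big)+\frac nm\big(2(bw)_j-w^T\mu_zw\big)\le\kappa,\qquad j=1,2 .
$$
If $|z|=1$, then $v=(z,-1)$ lies in the kernel of $\mu_z$, while $(av)_1=z-x\ne0$. The left side would then be unbounded, so $|z|<1$.

Maximizing over $v$ and $w$ now gives $1+F_j\le\kappa$ for $j=1,2$. Lowering $s$ to $u$ does not increase $\max\{F_1,F_2\}$. Propositions 1 and 2 therefore imply that $c\ge f_m(u)$.

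### Sufficiency

Let $(c,u,\delta)$ satisfy (7). If $u=0$, the triple is zero and identical channels attain it. Otherwise we combine three families.

*A family with advantages $(f_m(u),u,u)$.* Let $A$ have basis $|*\rangle,|0\rangle,\dots,|n\rangle$, and let $B$ have basis $|k,\pm\rangle$ for $0\le k\le n$. Define $Q_{k,\pm}:\mathbb C^2\to AB$ by its columns
$$
\tfrac1{\sqrt2}|k\rangle|k,\pm\rangle,\qquad \pm\tfrac1{\sqrt{2m}}|*\rangle|k,\pm\rangle .
$$
For a list $\Lambda=(\Lambda_k)_k$ of $2\times2$ matrices, set $J[\Lambda]:=\sum_{k,\pm}Q_{k,\pm}\Lambda_kQ_{k,\pm}^\dagger$. The off-diagonal terms cancel in the partial trace, so
$$
\operatorname{Tr}_BJ[\Lambda]=\sum_k(\Lambda_k)_{11}|k\rangle\langle k|+\frac1m\sum_k(\Lambda_k)_{22}|*\rangle\langle*| . \tag{19}
$$
The maps $Q_{k,\pm}$ are injective with orthogonal ranges. So for positive definite $\Omega_k$,
$$
J[\Lambda]\,J[\Omega]^{-1}J[\Lambda]=J[\Lambda\Omega^{-1}\Lambda]. \tag{20}
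$$

Take $a,b$ from (12), with $s=u$ and with any $y$ satisfying (15). Both matrices are positive semi-definite. Let $J^i=J[\Lambda]$, where $\Lambda_i=a$ and $\Lambda_k=b$ for $k\ne i$. By (19), this is the Choi operator of a channel. The channel is a measurement because $J^i$ is block diagonal in $B$.

Let $M_z:=J[\mu_z,\dots,\mu_z]$, which is a center for $|z|<1$. By (19) and (20), the operator $\frac1m\sum_iK_i(M_z)$ is diagonal with entries $1+F_1$ and $1+F_2$. So the coherent advantage is at most $\max\{F_1,F_2\}$.

The input $|*\rangle$ and the operators (3) give $|\chi_i\rangle=x|i\rangle/\sqrt m$. So the advantage with uncomputing is at least $u$. On the other hand, (15) shows that
$$
(1+u)\mu_{1/x}-a=\begin{bmatrix}u&0\\0&0\end{bmatrix}\ge0,\qquad
(1+u)\mu_{1/x}-b=\begin{bmatrix}u&x-y\\x-y&mu/n\end{bmatrix}\ge0 . \tag{21}
$$
Thus $J^i\le(1+u)M_{1/x}$, and both incoherent advantages equal $u$.

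Choosing $(y,z)$ as in Proposition 2 makes the coherent advantage at most $f_m(u)$. By necessity, it equals $f_m(u)$.

*A family with advantages $(\delta^2/n,\delta^2/n,\delta)$.* For states $\omega_i$, viewed as channels with one-dimensional input, (10) says that the coherent advantage is
$$
\Big(\operatorname{Tr}\sqrt{\tfrac1m\textstyle\sum_i\omega_i^2}\Big)^2-1. \tag{22}
$$
Let $\omega_i$ be diagonal on $\mathbb C^m$, with entry $(1+\delta)/m$ in position $i$ and $(1-\delta/n)/m$ elsewhere. Then (22) equals $\delta^2/n$. For $M=I/m$, we have $K_i(M)=1+\delta^2/n$ and $\omega_i\le(1+\delta)M$. Measuring in the standard basis attains the conventional advantage $\delta$.

*A family with advantages $(c,c,c)$.* Let $S$ be the $m\times m$ matrix with diagonal entries $\sqrt{(1+c)/m}$ and all other entries $\sqrt{(1-c/n)/m}$. It is positive semi-definite, and its columns are unit vectors. For $\omega_i=S|i\rangle\langle i|S$, expression (22) equals $(\operatorname{Tr}S)^2/m-1=c$. Also,
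$$
\omega_i\le S_{ii}\,S=(1+c)\,S/\operatorname{Tr}S,
$$
so all three advantages equal $c$.

Embed both families of states in $B$ and take the direct sum of the three families. Its triple is the coordinatewise maximum, which is $(c,u,\delta)$ by (7). ∎

The example of Section III is the first family with $m=2$, $u=\theta$, and $y=\sqrt{1-\theta}$. It satisfies (15), because $(x-y)^2=2-2\sqrt{1-\theta^2}\le2\theta^2$. At $z=1/x$, (14) gives $F_1\le(\theta+\theta^3)/2$ and $F_2\le\theta^2+\theta/2$. Together with (7) and (8), this proves (4).

## Appendix D: Proof of Theorem 2

### First statement

Given a strategy with $|R|\le r$, restrict the channels to the support of $\sigma$. Theorem 1 for the restricted pair gives $c_r\ge\delta_r^2$.

For the second bound, the idea is to enlarge this support by $h$ randomly chosen vectors. Take a maximizer for $u_r$ in (10), with $Y_k=\sqrt{\rho_k}$. Form the Gram matrices $a,b$ as in Appendix C, now with $x=\sqrt{1+u_r}$. As in (18), $y^2\le1-u_r$, so
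$$
\gamma:=x-y\ge\sqrt{1+u_r}-\sqrt{1-u_r}\ge u_r .
$$

Fix an orthonormal basis $\{|j\rangle\}$ of $A$. For each of the $2|A|$ indices $\alpha=(k,j)$, define operators from $AB$ to $B$ by
$$
V_\alpha=\langle j|Y_k,\qquad W_\alpha=\langle j|W_k,\qquad Z_\alpha=W_\alpha-V_\alpha ,
$$
and define the numbers
$$
w_\alpha=\langle j|\rho_k|j\rangle,\qquad
\gamma_\alpha=\operatorname{Re}\langle V_\alpha,Z_\alpha\rangle_{J^k-J^{1-k}},\qquad
\nu_\alpha=\tfrac12\sum_i\|Z_\alpha\|^2_{J^i}.
$$
Their sums over all $\alpha$ are $1$, $\gamma$, and $2-x-y\le\gamma$, respectively. For a set $\mathcal S$ of $h$ indices, write $w_{\mathcal S},\gamma_{\mathcal S},\nu_{\mathcal S}$ for the sums over $\mathcal S$.

Restrict the channels to the span of the support of $\sigma$ and the vectors $\sqrt{\rho_k}|j\rangle$ with $(k,j)\in\mathcal S$. This space has dimension at most $r+h$. The restriction does not change the above numbers for $\alpha\in\mathcal S$, and we continue to write $J^i$ for the restricted Choi operators.

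Fix $c'>c_{r+h}$. By Proposition 1, the restricted pair has an invertible center $M$ such that
$$
H:=\tfrac12\sum_i(J^i-M)M^{-1}(J^i-M)\quad\text{satisfies}\quad
\operatorname{Tr}_BH=\tfrac12\sum_iK_i(M)-I\le c'I .
$$
Since $\sum_{\mathcal S}W_\alpha^\dagger W_\alpha\le\sigma$, it follows that
$$
\sum_{\mathcal S}\|V_\alpha\|_H^2\le c'w_{\mathcal S},\qquad
\sum_{\mathcal S}\|W_\alpha\|_H^2\le c',\qquad
\sum_{\mathcal S}\|Z_\alpha\|_H^2\le4c' .
$$

Put $\zeta:=(\sum_{\mathcal S}\|Z_\alpha\|_M^2)^{1/2}$. For any operators $T_\alpha$, the Cauchy–Schwarz inequality gives
$$
\tfrac12\sum_i\sum_{\mathcal S}\big|\langle T_\alpha,Z_\alpha\rangle_{J^i-M}\big|\le\zeta\Big(\sum_{\mathcal S}\|T_\alpha\|_H^2\Big)^{1/2}.
$$
With $T_\alpha=Z_\alpha$, this yields $\zeta^2-\nu_{\mathcal S}\le2\zeta\sqrt{c'}$, and so $\zeta\le\sqrt{\nu_{\mathcal S}}+2\sqrt{c'}$. With $T_\alpha=V_\alpha$, it yields
$$
\gamma_{\mathcal S}\le2\zeta\sqrt{c'w_{\mathcal S}}\le2\sqrt{c'w_{\mathcal S}\nu_{\mathcal S}}+4c'\sqrt{w_{\mathcal S}} .
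$$

Now average over a uniformly random $\mathcal S$ of size $h$. Each index is included with probability $\epsilon=h/(2|A|)\le1/2$. Applying Cauchy–Schwarz to the averages, we obtain
$$
\epsilon\gamma\le2\epsilon\sqrt{c'\gamma}+4c'\sqrt\epsilon\le\tfrac12\epsilon\gamma+2\epsilon c'+4c'\sqrt\epsilon .
$$
Therefore
$$
c'\ge\frac{\gamma\sqrt\epsilon}{8+4\sqrt\epsilon}\ge\frac{u_r}{16}\sqrt{\frac h{|A|}},
$$
and we let $c'$ decrease to $c_{r+h}$.

### Second statement

Let $A$ and $B$ have basis $|*\rangle$ and $|\alpha\rangle$, where $\alpha=(k,j)\in\{0,1\}\times\{1,\dots,D\}$. Set $\xi_{ik}=\sqrt{1+\theta}$ if $i=k$, and $\xi_{ik}=\sqrt{1-\theta}$ otherwise. Let $\mathcal N^i$ have the Kraus operators
$$
N^i_\alpha=\frac{\xi_{ik}}{\sqrt{2D}}\,|\alpha\rangle\langle*|+|*\rangle\langle\alpha| .
$$
Let $Q_\alpha:\mathbb C^2\to AB$ have columns $|\alpha\rangle|*\rangle$ and $|*\rangle|\alpha\rangle/\sqrt{2D}$. Then $J^i$ is the orthogonal sum of the blocks
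$$
J^i_\alpha=Q_\alpha\begin{bmatrix}1&\xi_{ik}\\\xi_{ik}&\xi_{ik}^2\end{bmatrix}Q_\alpha^\dagger .
$$
Identity (19) holds for these maps with $\alpha$ in place of $k$ and $2D$ in place of $m$. The $2\times2$ matrices are those of the example in Section III, so (21) gives $\delta\le\theta$ by domination.

Consider the input $|*\rangle$ and the operators
$$
P^k=\sum_{j=1}^D|j\rangle_{E'}\otimes|*\rangle\langle k,j|+\tfrac1{\sqrt2}|0\rangle_{E'}\otimes|*\rangle\langle*| .
$$
They give $|\chi_i\rangle=\sqrt{(1+\theta)/(2D)}\sum_j|j\rangle|i,j\rangle$. Hence $u_1=u=\delta=\theta$.

The bound on $c_r$ is trivial if $r>D$. So let $\epsilon:=r/D\le1$, and let $\sigma$ have rank at most $r$. The expression for $J^i$ holds in any orthonormal bases of the two spaces $\operatorname{span}\{|k,j\rangle\}_j$. Choose these bases so that $\Pi\sigma=\sigma$, where $\Pi$ projects onto the span of $|*\rangle$ and all $|k,j\rangle$ with $j\le r$.

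For $0<\eta\le1$, define
$$
M=\sum_{\alpha:\,j\le r}Q_\alpha\begin{bmatrix}1&1\\1&1+\eta\end{bmatrix}Q_\alpha^\dagger+\sum_{\alpha:\,j>r}Q_\alpha\begin{bmatrix}0&0\\0&1\end{bmatrix}Q_\alpha^\dagger .
$$
Its support contains the range of each $\Pi J^i$, and $\operatorname{Tr}_BM\le(1+\eta\epsilon)I$. The block of $J^i\Pi M^{-1}\Pi J^i$ with index $\alpha$ is
$$
\big(1+(\xi_{ik}-1)^2/\eta\big)J^i_\alpha\quad\text{if }j\le r,\qquad\quad \xi_{ik}^2\,J^i_\alpha\quad\text{if }j>r .
$$
We have $|\xi_{ik}-1|\le\theta$. The averages over $i$ of $\xi_{ik}^2$ and $\xi_{ik}^4$ are $1$ and $1+\theta^2$. It follows that
$$
\tfrac12\sum_i\operatorname{Tr}_B[J^i\Pi M^{-1}\Pi J^i]\le(1+\theta^2/\eta)I .
$$
Inequality (11) now gives
$$
1+c_r\le(1+\eta\epsilon)(1+\theta^2/\eta).
$$
If $\theta\le\sqrt\epsilon$, take $\eta=\theta/\sqrt\epsilon$ to get $c_r\le\epsilon\theta^2+2\theta\sqrt\epsilon$. Otherwise take $\eta=1$ to get $c_r\le\theta^2+2\epsilon$. Both bounds are at most $\theta^2+2\theta\sqrt\epsilon$.

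### Third statement

Every triple lies in the stated set, by (2) and the first statement. Conversely, take a nonzero triple $(c,u,\delta)$ in this set. Form the direct sum of the pair above, with $\theta=u$, and the two pairs of states from Appendix C. Each summand attains its incoherent advantages without a reference system, and the pure states attain $c$ without one. So the sum has $u_r=u$, $\delta_r=\delta$, and $c_r\ge c$.

Apply (11) with the projection $\Pi\oplus1\oplus1$. Use the direct sum of the operator $M$ above, with $\eta=1$, and the centers $I/2$ and $S/\operatorname{Tr}S$. Since $u^2\le\delta^2\le c$, this gives
$$
1+c_r\le(1+r/D)(1+c).
$$
Letting $D\to\infty$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

A pair of channels with classical input is a direct sum of pairs of states. The function $g$ is an increasing bijection of $[0,1]$. It therefore suffices to prove $c\ge g(u)$ for two states $\omega_0,\omega_1$. By (10),
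$$
\sqrt{1+c}=\Phi(1/2),\qquad \sqrt{1+u}=\max_{0\le q\le1}\Phi(q),\qquad
\Phi(q):=\operatorname{Tr}\sqrt{q\omega_0^2+(1-q)\omega_1^2}.
$$

Let us first evaluate the extremal pair. For $v\in[0,1]$, consider the states
$$
\operatorname{diag}(1,0),\qquad \frac1{1+v}\operatorname{diag}(1-v,2v). \tag{23}
$$
With $w=2\sqrt{v(1-q)}/(1+v)$, their function is $\Phi_v(q)=\sqrt{1-w^2}+w\sqrt v$. This is at most $\sqrt{1+v}$, with equality at $q=(3-v)/4$. Also,
$$
\Phi_v(1/2)^2=\Big(\frac{\sqrt{1+v^2}+\sqrt2\,v}{1+v}\Big)^2=1+g(v).
$$
So (23) attains $(g(v),v)$. Direct sums with the pure states of Appendix C attain the rest of the claimed region.

For the converse, we use a theorem of Heinävaara [13, Theorem 1.4 and Lemma 1.6]. It implies that, for positive semi-definite matrices $X,Y$, there is a positive measure $\mu$ on $[0,\infty)^2$ such that
$$
\operatorname{Tr}\sqrt{qX+(1-q)Y}=\tfrac34\int\sqrt{qa+(1-q)b}\;d\mu(a,b)\qquad\text{for all }q\in[0,1].
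$$
Apply this to $\omega_0^2$ and $\omega_1^2$, and write $(\sqrt a,\sqrt b)$ in polar coordinates. We obtain a positive measure $\nu$ on $[0,\pi/2]$ with
$$
\Phi(q)=\int G_q\,d\nu,\qquad G_q(\varphi):=\sqrt{q\cos^2\varphi+(1-q)\sin^2\varphi}.
$$
Taking $q=1,0,\frac12$ shows that the integrals of $\cos\varphi$, $\sin\varphi$, and $1$ are $1$, $1$, and $\sqrt{2(1+c)}$.

Choose $v$ with $g(v)=c$. The pair (23) is represented in the same way by a measure $\nu_v$ with the same three integrals, supported on $\varphi_0=\arctan\frac{1-v}{1+v}$ and $\pi/2$. We compare the two measures by the classical interpolation argument for moment problems [14].

Fix $1/2\le q<1$. Then $G_q$ is positive and nonincreasing, so $G_q+G_q''=q(1-q)/G_q^3$ is nondecreasing. Put $\tau=\tan(\varphi/2)\in[0,1]$ and $\widetilde G(\tau)=(1+\tau^2)G_q(\varphi)$. Differentiating three times gives
$$
\widetilde G'''(\tau)=\frac{8\,(G_q+G_q'')'(\varphi)}{(1+\tau^2)^2}\ge0 .
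$$
Let $\widetilde T$ be the quadratic polynomial that matches $\widetilde G$ and its derivative at $\tau_0=\tan(\varphi_0/2)$, and matches $\widetilde G$ at $1$. By the Hermite remainder formula, for each $\tau$ there is a $\tau'\in[0,1]$ with
$$
\widetilde G(\tau)-\widetilde T(\tau)=\tfrac16\widetilde G'''(\tau')(\tau-\tau_0)^2(\tau-1)\le0 .
$$
The function $T=\widetilde T/(1+\tau^2)$ is a linear combination of $1$, $\cos\varphi$, and $\sin\varphi$. It dominates $G_q$, with equality on the support of $\nu_v$. Hence
$$
\Phi(q)\le\int T\,d\nu=\int T\,d\nu_v=\Phi_v(q)\le\sqrt{1+v}.
$$
Exchanging the states covers $0<q\le1/2$, and $\Phi(0)=\Phi(1)=1$. Thus $u\le v$, and so $g(u)\le c$.

Finally, for $0<u<1$, we have
$$
4-(1+u^2)(3-u)=(1-u)(1+2u-u^2)>0 .
$$
Together with (8), this gives
$$
g(u)\ge\frac{2u}{3-u}>\frac{u(1+u^2)}2\ge f_2(u). \qquad ∎
$$
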